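# How much must one remember to be prepared?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kets and Voorneveld showed that players who break ties in favor of their most recent best reply end up in a minimal prep set. Besides the last $T$ periods of play, these players remember the order in which they last used each action. We show that this long-term memory cannot be compressed. We consider uncoupled, stationary rules that play only best replies to beliefs over the last $T$ periods and rule out no such belief. For almost sure convergence to a minimal prep set from every initial state, a player with $m$ actions needs $(m-1)!$ additional memory states in some $m\times 2m$ games, for every $T\ge m$. In larger three-player games, for $T\ge\max\{3,m\}$, the same bound holds from any prescribed initial state, even if any fixed number of past periods is recalled for free. The recency order attains the bound when $T$ satisfies the condition of Kets and Voorneveld. If minimal prep sets contain at most $s$ of the player's actions, the exact number becomes $(m-1)!/(m-s)!$.

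*JEL classification:* C72, D83

*Keywords:* learning, minimal prep sets, recency, uncoupled dynamics, finite automata.

## 1. Introduction

Someone who is indifferent between several options often returns to the one she used last. Kets and Voorneveld (2005, 2008) show that this habit matters in the long run. Suppose that players best respond to beliefs supported by the last $T$ periods, and that each resolves ties by taking her most recent best reply. If $T$ is large enough, play settles in a minimal prep set (Voorneveld, 2004). This is a minimal product set that offers each player a best reply to every belief concentrated on it.

The process uses two kinds of memory. Beliefs depend on the last $T$ periods. Ties are resolved by the order in which the player last used her actions, and this order may reflect events from the arbitrarily distant past. Given her latest action, a player with $m$ actions must distinguish $(m-1)!$ such orders. By contrast, the players of Hurkens (1995) reach minimal curb sets with no long-term memory at all. One may therefore hope to reach minimal prep sets with a simpler bias, or with a longer but bounded record of play.

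The purpose of this paper is to show that neither is possible in general. We allow arbitrary randomized ways of breaking ties and updating a finite memory. We retain three features of the original process: a player's rule does not depend on the other players' payoffs, she plays only best replies to beliefs over recent play, and she rules out no such belief. In this class the worst-case requirement is exactly $(m-1)!$ memory states, provided $T$ is as large as Kets and Voorneveld assume. Thus the recency order, introduced on psychological grounds, is an optimal way to store what a player needs to know.

The count is larger than one might expect. A player's component of a minimal prep set is one of fewer than $2^m$ sets, so about $m$ bits describe what she has to learn. Yet she needs $m\log_2m-O(m)$ bits to learn it. When play stays for a long time in a subset of her current set, she cannot tell whether the subset is a prep set or the stay is an accident. She must adopt the subset in the first case and be able to return to the larger set in the second. The same dilemma recurs inside the subset, so she ends up storing a chain of sets. A maximal chain is an order of her actions.

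The closest work is that of Kets and Voorneveld, whose convergence argument we use for the upper bound. Kets and Voorneveld (2007) ask how short $T$ can be in the minority game. Our bounds concern the other kind of memory and hold however long $T$ is. We know of no earlier lower bound on this memory. Memory requirements of uncoupled learning have been studied for pure Nash equilibria, without our best-reply restrictions. Hart and Mas-Colell (2006) show that two periods of recall suffice, Jaggard et al. (2014) determine the recall needed by randomized rules for each size of game, and Babichenko (2010) counts automaton states.

In automata theory the recency order is called the latest appearance record (Gurevich and Harrington, 1982). Dziembowski et al. (1997) prove that factorial memory is needed to win certain infinite games on graphs, and our descent through nested sets borrows from their argument. Their theorem does not apply here: our opponents are best responders, and the choices a player faces must arise from mixed beliefs and a single payoff function.

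Section 2 fixes notation and Section 3 defines the learning rules. Section 4 states the bounds and describes the proofs. Section 5 examines the assumptions, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

A ***game*** $G=\langle N,(A_i)_{i\in N},(u_i)_{i\in N}\rangle$ has players $N=\{1,\dots,n\}$, finite action sets $A_i$, and payoff functions $u_i$ on $A=\times_iA_i$. We write $\Delta(S)$ for the probability distributions on a finite set $S$. A belief of player $i$ is a profile $\alpha\in\times_{j\ne i}\Delta(A_j)$, and $BR_i(\alpha)$ is her set of pure best replies to it.

A nonempty product set $X\subseteq A$ is a ***prep set*** if $BR_i(\alpha)\cap X_i\neq\emptyset$ for all $i$ and all $\alpha\in\times_{j\ne i}\Delta(X_j)$. It is ***minimal*** if it contains no other prep set.

A ***history*** $h=(a^1,a^2,\dots,a^k)$ lists action profiles from the most recent to the oldest. Put $p_i(h,t)=\{a_i^1,\dots,a_i^t\}$. For a belief horizon $T\le k$, the beliefs of player $i$ over recent play form the set
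$$B_i(h)=\times_{j\ne i}\Delta(p_j(h,T)).$$

A history is ***complete*** if it has length at least $T$ and contains every action of every player. It then orders each $A_i$ from most to least recently used; this is the ***recency order***. A ***recency move*** extends a complete history $h$ by a profile $a$ in which each $a_i$ is the most recently used element of $BR_i(\alpha)$ for some $\alpha\in B_i(h)$. Let
$$T(A)=\max\Big\{\sum_{i\in N}|A_i|-n+1,\ 2|A_1|,\dots,2|A_n|\Big\}.$$
The following result is used only for our positive results.

**Theorem 2.1** (Kets and Voorneveld, 2005, Steps 1 and 2 of the proof of Theorem 4.1) *Let $T\ge T(A)$. From every complete history, some finite sequence of recency moves leads to a history $h$ such that $\times_ip_i(h,T)$ is a minimal prep set.*

## 3. Adaptive play

### 3.1. State space

Fix a belief horizon $T$ and a ***recall*** $R\ge T$. Every player sees the ***window*** $w=(a^1,\dots,a^R)\in A^R$ of the last $R$ profiles, at no cost. After profile $a$ is played, the window becomes $(a;w)=(a,a^1,\dots,a^{R-1})$.

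Anything else that player $i$ remembers is kept in a ***memory state*** $q_i$ from a nonempty finite set $Q_i$. A player with $|Q_i|=1$ has ***bounded recall***. A state of the process is a tuple $(w,q_1,\dots,q_n)$.

### 3.2. Transition probabilities

A ***rule*** for player $i$ consists of $Q_i$ and two maps. She draws her action from $\sigma_i(w,q_i)\in\Delta(A_i)$. After seeing the new profile $a$, she draws her next memory state from $\tau_i(w,q_i,a)\in\Delta(Q_i)$. Draws are independent across players. Writing $C_i(w,q_i)$ for the support of $\sigma_i(w,q_i)$, we require for all $w$ and $q_i$:

**R1.** Every action in $C_i(w,q_i)$ is a best reply to some belief in $B_i(w)$.

**R2.** Every belief in $B_i(w)$ has a best reply in $C_i(w,q_i)$.

The basic processes of Hurkens and of Kets and Voorneveld have both properties after every history. So does a player who draws her belief from a distribution with full support on $B_i(w)$ and then selects a best reply in any way. Indeed, the beliefs with a best reply in $C_i(w,q_i)$ then form a closed set of probability one.

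Given $A$, $T$ and $R$, an ***uncoupled scheme*** assigns a rule to each player $i$ and each payoff function $u_i$. A profile of rules ***learns in*** $G$ if, from every initial state, almost surely some minimal prep set contains the play of all but finitely many periods. A scheme learns in $G$ if the rules it assigns do.

The process is a finite Markov chain. Learning therefore means that the play of each recurrent class lies in one minimal prep set, which agrees with settling down in the sense of Kets and Voorneveld.

## 4. Memory bounds and steps towards the proof

For $1\le s\le m$, let
$$L(m,s)=\frac{(m-1)!}{(m-s)!}.$$
An ***$(m,s)$-family*** is a finite set of games with the following properties. The games share their action sets, with $|A_1|=m$. They share the payoff function $u_1$, which takes values in $\{-1,0,1\}$. Each has a unique minimal prep set $X$, and $|X_1|\le s$. An uncoupled scheme gives player 1 the same rule throughout such a family.

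**Theorem 4.1** *Let $2\le s\le m$. There is an $(m,s)$-family of two-player $m\times2m$ games with the following property. If $R\ge T\ge s$ and an uncoupled scheme learns in every game of the family, then*

*(a) $|Q_1|\ge L(m,s)$ if $R=T$;*

*(b) $|Q_1|\ge (m-2)!/(m-s)!$ for every $R$.*

This theorem uses convergence from every initial state. One might hope to save memory by initializing it carefully. With three players, neither this nor longer recall saves a single state.

**Theorem 4.2** *Let $2\le s\le m$. There is an $(m,s)$-family of three-player games with the following property. Let $R\ge T\ge\max\{3,s\}$. Fix any rule for player 1 with $|Q_1|<L(m,s)$, any initial window, and any initial memory state for her. Then in some game of the family, whatever the rules and initial memory states of her opponents, with positive probability she plays outside her component of the minimal prep set infinitely often.*

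Neither family depends on $T$ or $R$. The lower bounds thus apply when $T\ge T(A)$, where they are matched.

**Theorem 4.3** *Let $R\ge T\ge T(A)$ and $1\le s_i\le|A_i|$ for all $i$. There is an uncoupled scheme with $|Q_i|=L(|A_i|,s_i)$ that learns in every game whose minimal prep sets $X$ all satisfy $|X_i|\le s_i$ for all $i$.*

In this scheme, player $i$ remembers the first $s_i$ entries of her recency order. The first entry is free, since the window shows it. With $s_i=|A_i|$ the scheme covers all games and is a process of Kets and Voorneveld. Hence $(m-1)!$ is the exact worst-case requirement.

In particular, no uncoupled scheme with bounded recall and $T\ge4$ learns in all $4\times8$ games. The next example shows the obstacle.

**Example 4.4** For $m=4$, player 1's payoffs in Theorem 4.1 are:

| | $e$ | $f$ | $c_2$ | $c_3$ | $c_4$ | $d_2$ | $d_3$ | $d_4$ |
|---|---|---|---|---|---|---|---|---|
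| 1 | 1 | −1 | −1 | −1 | −1 | −1 | −1 | −1 |
| 2 | 0 | 0 | −1 | 0 | 0 | 1 | 0 | 0 |
| 3 | 0 | 0 | 0 | −1 | 0 | 0 | 1 | 0 |
| 4 | 0 | 0 | 0 | 0 | −1 | 0 | 0 | 1 |

In one game, player 2 uses the columns $e,f,d_2,c_2,d_3$, and the minimal prep set has rows $\{1,2,3\}$. In another, he uses $e,f,d_2,c_2,d_4$, and the rows are $\{1,2,4\}$. In both, play can stay for an arbitrarily long time in $\{1,2\}\times\{e,f,d_2\}$. When $c_2$ reappears, rows 3 and 4 are tied, and the window no longer says which of them to choose. ◁

Theorem 4.1 is proved in four steps. Let $\Pi$ be the set of sequences $\pi=(\pi_1,\dots,\pi_s)$ of distinct elements of $A_1=\{1,\dots,m\}$ with $\pi_1=1$. Then $|\Pi|=L(m,s)$. Write $P^\pi_j=\{\pi_1,\dots,\pi_j\}$, with $P_0^\pi=\emptyset$.

**Step 1:** For each $\pi$ and $2\le j\le s$, we construct a game whose minimal prep set has rows $P_j^\pi$. Whatever the opponent can do in game $j-1$, he can also do in game $j$.

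**Step 2:** We let player 1 learn in game $s$, then in game $s-1$, and so on. Each later stage is a possible continuation of every earlier one, so she remains committed to all the sets $P^\pi_j$ at once.

**Step 3:** We steer play to a window that does not depend on $\pi$. Her commitments must now be held in her memory state.

**Step 4:** If $\pi$ and $\pi'$ first differ at place $j$, some continuation requires her to choose $\pi_j$ under one set of commitments and $\pi'_j$ under the other. The two memory states therefore differ.

Step 2 starts each game from a state reached in another game, which Theorem 4.2 does not permit. There we make the earlier stages transient phases of the later game. The two opponents walk on a large tree, and some of their moves are irreversible. A counting argument finds a branch on which player 1 must behave as safely as if the moves could be undone.

## 5. Discussion of assumptions

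### 5.1. Longer recall with two players

The bounds in parts (a) and (b) of Theorem 4.1 differ by a factor $m-1$. Longer recall does save this factor, so part (b) is also exact.

**Proposition 5.1** *Let $n=2$, $T\ge T(A)$, $R\ge2T+1$, and $2\le s_i\le|A_i|$. Then Theorem 4.3 holds with $|Q_i|=(|A_i|-2)!/(|A_i|-s_i)!$.*

### 5.2. Allowing knowledge of the other players' payoffs

The need for long-term memory disappears if rules may depend on the whole game.

**Proposition 5.2** *Let $R\ge T\ge T(A)$. For every game there is a profile of rules with bounded recall that learns in it.*

### 5.3. The behavioral conditions

The lower bounds never use R1 for player 1, so she gains nothing by experimenting with inferior replies. They do use R1 for her opponents and R2 for everyone. In particular, they do not cover all of the wider class in Section 5.2 of Kets and Voorneveld (2005), in which every player may choose inferior replies before play settles.

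## 6. Concluding remarks

Among uncoupled rules satisfying R1 and R2, no way of breaking ties reaches minimal prep sets with less worst-case memory than the recency order. Our results leave three questions open:

- Does the factorial bound hold for two players when the initial memory state is prescribed?
- Does Theorem 4.2 hold in games of size polynomial in $m$? Our construction gives the opponents $2^{O(s^2\log m)}$ actions.
- How much memory is needed if play must lie in a minimal prep set only most of the time?

## Appendix A. Proof of Theorem 4.1

### A.1 Paths and safe positions

This subsection applies to any number of players. Fix a rule for player 1. A ***position*** is a pair $(w,q)\in A^R\times Q_1$. A ***menu*** $\Gamma$ assigns to each window a nonempty set $\Gamma(w)\subseteq\times_{i\ne1}A_i$.

A ***$\Gamma$-path*** is a finite, possibly empty, sequence of consecutive steps $(w,q)\to((a;w),q')$ with
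$$a_1\in C_1(w,q),\qquad a_{-1}\in\Gamma(w),\qquad \tau_1(w,q,a)(q')>0.$$
When we describe a path, unspecified actions and memory updates are chosen arbitrarily subject to these conditions.

For $P\subseteq A_1$, a position is ***$(\Gamma,P)$-safe*** if player 1 uses only actions in $P$ along every $\Gamma$-path from it. Two facts are immediate.

**S1.** A $\Gamma$-path from a $(\Gamma,P)$-safe position ends in a $(\Gamma,P)$-safe position.

**S2.** If $\Gamma'(w)\subseteq\Gamma(w)$ for all $w$, every $\Gamma'$-path is a $\Gamma$-path. Hence $(\Gamma,P)$-safety implies $(\Gamma',P)$-safety.

A game ***forces*** $\Gamma$ if $\times_{i\ne1}C_i(w,q_i)=\Gamma(w)$ for all windows and all rules and memory states of the opponents.

Suppose that, for every $w$ and $i\ne1$, each best reply to a belief in $B_i(w)$ is the unique best reply to some belief in $B_i(w)$. Then by R1 and R2 the game forces the menu consisting of all these best replies.

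**Lemma A.1** *Let a game force $\Gamma$. Suppose a $\Gamma$-path leads from position $x_0$ to a position $x$ from which no $\Gamma$-path reaches a $(\Gamma,P)$-safe position. Then, starting from $x_0$ and for all rules and memory states of the opponents, with positive probability player 1 plays outside $P$ infinitely often.*

**Proof.** The position moves only along $\Gamma$-paths. It follows each such path with positive probability, whatever the opponents' memory states. So $x$ is reached with positive probability, and no later position is safe.

There are finitely many states. Hence there are $k$ and $\varepsilon>0$ such that, from every state whose position is not safe, an action outside $P$ occurs within $k$ periods with probability at least $\varepsilon$. After $x$ is reached, such actions therefore occur infinitely often almost surely. □

### A.2 Proof of Step 1

Let $K=\{2,\dots,m\}$ and $A_2=\{e,f\}\cup\{c_z,d_z:z\in K\}$, so that $|A_2|=2m$. Row 1 earns $1$ against $e$ and $-1$ against every other column. Row $b\in K$ earns $1$ against $d_b$, $-1$ against $c_b$, and $0$ otherwise. Thus
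$$BR_1(e)=\{1\},\qquad BR_1(f)=K,\qquad BR_1(d_z)=\{z\}.\tag{1}$$
If $Z$ is a proper subset of $K$ and $\alpha_Z$ is uniform on $\{f\}\cup\{c_z:z\in Z\}$, then
$$BR_1(\alpha_Z)=K\setminus Z.\tag{2}$$

Choose distinct numbers $\theta_y\in[0,1]$ for $y\in A_2$, with $\theta_e=0$ and $\theta_f=1$. For $\pi\in\Pi$ and $2\le j\le s$, put
$$Y^\pi_j=\{e,f\}\cup\{c_{\pi_k}:2\le k<j\}\cup\{d_{\pi_k}:2\le k\le j\}.$$
In the game $G(\pi,j)$, player 2 is paid by a quadratic scoring rule:
$$u_2(b,y)=\begin{cases}-(\mathbf 1[b=1]-\theta_y)^2&\text{if }y\in Y_j^\pi,\\-2&\text{otherwise.}\end{cases}$$

If he assigns probability $p$ to row 1, a column $y\in Y^\pi_j$ yields $-(p-\theta_y)^2-p(1-p)\ge-1$. So all his best replies lie in $Y^\pi_j$, and each $y\in Y^\pi_j$ is the unique best reply when $p=\theta_y$. The game therefore forces the menu
$$\Gamma^\pi_j(w)=\begin{cases}\{f\}&\text{if }p_1(w,T)=\{1\},\\ \{e\}&\text{if }p_1(w,T)\subseteq K,\\ Y^\pi_j&\text{otherwise.}\end{cases}$$
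These menus increase with $j$. In each of them, $f$ is available whenever row 1 occurs in the last $T$ periods, and $e$ is available whenever a row in $K$ does.

**Lemma A.2** *The unique minimal prep set of $G(\pi,j)$ is $P^\pi_j\times Y^\pi_j$.*

**Proof.** A prep set containing a row in $K$ contains $e$, and hence row 1. A prep set containing row 1 contains $f$, and hence a row in $K$. So every prep set contains both kinds of row, and therefore all of $Y^\pi_j$. By (1), it contains $P^\pi_j$.

Conversely, $Y^\pi_j$ contains all best replies of player 2. Against every column in $Y_j^\pi$, rows outside $P^\pi_j$ earn $0$ and row $\pi_j$ earns at least $0$. So $P^\pi_j\times Y^\pi_j$ is a prep set. □

The games $G(\pi,j)$ thus form an $(m,s)$-family.

### A.3 Proof of Steps 2 to 4

Fix an uncoupled scheme that learns in all these games. Call a position *$(\pi,j)$-safe* if it is $(\Gamma^\pi_j,P^\pi_j)$-safe. By Lemmas A.1 and A.2, from every position some $\Gamma^\pi_j$-path reaches a $(\pi,j)$-safe position.

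**Step 2.** Fix $\pi$ and start anywhere. Follow a $\Gamma^\pi_s$-path to a $(\pi,s)$-safe position, then a $\Gamma^\pi_{s-1}$-path to a $(\pi,s-1)$-safe position, and continue down to $j=2$. By S1 and S2, the final position is
$$(\pi,j)\text{-safe for all }j=2,\dots,s.\tag{3}$$
Every further $\Gamma^\pi_2$-path preserves (3).

**Step 3.** Call a window *calm* if its last $T$ profiles all equal $(1,f)$. We continue along a $\Gamma^\pi_2$-path to a calm window, using (1) and R2.

If the latest row is 1, let player 2 play $f$, and let player 1 play a row in $K$ in the following period. We may thus assume that a row in $K$ was played in the latest period, say $t$. Let player 2 play $e$ in period $t+1$. Since $T\ge2$, the profile $(1,e)$ is possible in period $t+2$. This profile stays within the horizon for the next $T$ decisions, so $(1,f)$ can be played $T$ times.

If $R=T$, there is only one calm window $w^*$. For each $\pi\in\Pi$ we have then found a position $(w^*,q_\pi)$ satisfying (3).

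For general $R$, keep only the $(m-2)!/(m-s)!$ sequences with $\pi_2=2$. At a $(\pi,2)$-safe position with $f$ in the horizon, player 1 can play some row in $K$, and by safety that row is 2. From a calm window, the profiles
$$(2,f),\ (2,e),\ (1,e),\ \underbrace{(1,f),\dots,(1,f)}_{T}$$
can therefore be played in this order along a $\Gamma_2^\pi$-path. Repeating the block $R$ times gives a calm window $w^*$ independent of $\pi$. Again we obtain positions $(w^*,q_\pi)$ satisfying (3).

**Step 4.** Suppose that $q_\pi=q_{\pi'}$ for some $\pi\ne\pi'$. Let $j\ge2$ be the first place where the sequences differ, and put $Z=\{\pi_2,\dots,\pi_{j-1}\}$. Then
$$P^\pi_j\cap P^{\pi'}_j=\{1\}\cup Z.\tag{4}$$

Start from $(w^*,q_\pi)$, with latest period $0$. In period 1, play a row in $K$ and column $f$. In periods $2,\dots,j-1$, let player 2 play the columns $c_z$, $z\in Z$. Both $\Gamma^\pi_j$ and $\Gamma^{\pi'}_j$ allow this, because periods 0 and 1 are still within the horizon.

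In period $j$, the belief $\alpha_Z$ is supported by the last $T$ periods. By (2) and R2, player 1 can play some $b\in K\setminus Z$. Let player 2 play whichever of $e,f$ is available.

This is both a $\Gamma^\pi_j$-path and a $\Gamma^{\pi'}_j$-path. By (3), $b\in P_j^\pi\cap P_j^{\pi'}$, contradicting (4). The states $q_\pi$ are therefore distinct, which proves (a) and (b). □

## Appendix B. Proof of Theorem 4.2

### B.1 The games

Write $L=L(m,s)$. Take a rooted tree with node set $V$ in which the root has level $s$ and every node of level $j\ge2$ has $L^2+1$ children of level $j-1$. The nodes of level 1 are leaves. Let $V_v$ consist of $v$ and its descendants. An ***arc*** is an ordered pair of adjacent nodes, and $E$ is the set of all arcs. Put
$$A_3=\{v^0,v^1:v\in V\},\qquad A_2=A_3\cup E\cup\{c_{v,z},d_{v,z}:v\in V,\ z\in A_1\}.$$
The actions $v^0,v^1,c_{v,z},d_{v,z}$ and the arcs $(v,v')$ have ***site*** $v$.

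*Player 1* has payoff
$$u_1(b,a_2,a_3)=\begin{cases}-\mathbf 1[b=z]&\text{if }a_2=c_{v,z},\\ \mathbf 1[b=z]&\text{if }a_2=d_{v,z},\\ \mathbf 1[b=1]&\text{otherwise.}\end{cases}$$

*Player 3* has payoff $\mathbf 1[a_3=g(a_2)]$, where
$$g(v^k)=v^k\ \ (k=0,1),\qquad g(c_{v,z})=g(d_{v,z})=v^0,\qquad g((v,v'))=(v')^0.$$

*Player 2* has a payoff that depends on a sequence $\pi\in\Pi$ and a set $F\subseteq E$. The following actions are ***active***:

- all $v^0$ and $v^1$;
- the arcs in $F$;
- for $v$ of level $j$, the actions $c_{v,z}$ with $z\in P^\pi_{j-1}$ and $d_{v,z}$ with $z\in P^\pi_j$.

Give each $y\in A_2$ a nonnegative Euclidean unit vector $\xi_y=(\xi^0_y,\xi^1_y)$. Choose distinct vectors for actions with the same site, with $\xi_{v^1}=(1,0)$ and $\xi_{v^0}=(0,1)$. An active action $y$ with site $v$ earns $\xi^k_y$ if $a_3=v^k$, and $0$ if $a_3$ has another site. Inactive actions earn $-1$. Call this game $G(\pi,F)$.

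**Lemma B.1** *The game $G(\pi,F)$ forces the following menu $\Gamma^\pi_F$. Player 3 may play any action in $g(p_2(w,T))$. Player 2 may play $v^{1-k}$ if $v^k\in p_3(w,T)$, and any active action with site $v$ if $v^0,v^1\in p_3(w,T)$.*

**Proof.** Player 3's best replies lie in $g(p_2(w,T))$, and $g(y)$ is his unique best reply to $y$.

Let $\beta$ be player 2's belief about player 3, and put $\beta_v=(\beta(v^0),\beta(v^1))$. An active $y$ with site $v$ earns $\xi_y\cdot\beta_v$. The maximal payoff is positive, so the site $v$ of a best reply has $\beta_v\ne0$. If $\beta(v^{1-k})=0$, that best reply must be $v^{1-k}$. Thus all best replies are in the menu.

Conversely, by the Cauchy–Schwarz inequality, an active $y$ with site $v$ is the unique best reply to the belief on $\{v^0,v^1\}$ proportional to $\xi_y$. This belief is supported by the last $T$ periods whenever $y$ is in the menu. □

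**Lemma B.2** *Suppose that the set $U$ of nodes reachable from every node along arcs in $F$ is nonempty, and let $j$ be its highest level. Then $G(\pi,F)$ has a unique minimal prep set $X$, and $X_1=P^\pi_j$.*

**Proof.** Let $X_1=P^\pi_j$. Let $X_2$ consist of the active actions with site in $U$, and let $X_3=\{v^0,v^1:v\in U\}$.

Any prep set contains some $v^k$ for player 3. By uniqueness of best replies, it contains $v^{1-k}$ for player 2, and then for player 3. It therefore contains all active actions with site $v$, and hence $(v')^0$ for player 3 whenever $(v,v')\in F$. Iterating, it contains $X_2$ and $X_3$. Since $z$ is the unique best reply to $d_{v,z}$, it also contains $X_1$.

No arc of $F$ leaves $U$, so $X$ contains all best replies of players 2 and 3 to beliefs over $X$. Against each action in $X_2$, rows outside $P_j^\pi$ earn $0$ and row $\pi_j$ earns at least $0$. So $X$ is a prep set. □

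Our $(m,s)$-family consists of all games $G(\pi,F)$ satisfying the hypothesis of Lemma B.2.

### B.2 Moving through the tree

Let $w_v$ be the window that alternates between $(1,v^1,v^1)$ and $(1,v^0,v^0)$, with the former most recent.

**Lemma B.3** *Let $T\ge3$.*

*(a) A $\Gamma^\pi_F$-path is a $\Gamma^\pi_{F'}$-path whenever $F'$ contains all arcs played along it. If it starts with window $w_v$, both ends of each of these arcs are reachable from $v$ in $F$.*

*(b) Consider a position in which player 3's latest action has site $v$, and let $v'$ be reachable from $v$ in $F$, with $v'=v$ allowed. There is a path from this position to a position with window $w_{v'}$ that is a $\Gamma^\pi_F$-path for all $\pi$ simultaneously.*

**Proof. (a):** The set $F$ affects the menu only by determining which arcs are active. This gives the first claim. For the second, induction shows that player 3's actions, and the images under $g$ of player 2's actions, all have sites reachable from $v$. An arc can be played only if player 3 has recently used its site.

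**(b):** Let player 3's latest action be $v^k$, let player 2's be $y$, and put $l=1-k$. The opponents can play, in this order,
$$(v^l,g(y)),\quad(v^l,v^l),\quad(v^k,v^l),\quad(v^k,v^k),\quad(v^l,v^l).$$
Each of these actions is the unique best reply to an action that the other opponent used in the preceding three periods. They can then alternate between $(v^k,v^k)$ and $(v^l,v^l)$ indefinitely. From the second period on, R2 allows player 1 to play row 1. So $w_v$ can be reached.

If $(v,r)\in F$, the opponents can continue from $w_v$ with $((v,r),v^0)$ and then $(v^0,r^0)$. Player 3's latest action now has site $r$, and we repeat the construction. None of these moves depends on $\pi$. □

### B.3 Choosing a branch

Fix player 1's rule, with $|Q_1|<L$, and her initial position $x_0$. Let $v^*$ be the site of player 3's latest action in the initial window.

For a node $v$ of level $j\ge2$ and a child $r$ of $v$, let $E(v,r)$ be the set of arcs with both ends in $\{v\}\cup V_r$. Call $r$ ***exceptional*** if there is a pair $(q,\pi)\in Q_1\times\Pi$ such that $r$ is the only child of $v$ for which
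$$(w_v,q)\ \text{ is not }\ (\Gamma^\pi_{E(v,r)},P^\pi_j)\text{-safe}.$$

Each pair $(q,\pi)$ accounts for at most one child. So $v$ has at most $L(L-1)$ exceptional children, and at least two others. We can thus choose a branch $v_s,v_{s-1},\dots,v_1$ from the root to a leaf such that none of $v_{s-1},\dots,v_1$ is exceptional and $v^*\notin V_{v_{s-1}}$. This branch does not depend on $\pi$.

For $2\le j\le s$, define
$$E_j=E(v_j,v_{j-1}),\qquad U_j=V_{v_j}\setminus V_{v_{j-1}},$$
$$F_j=E\setminus\big(\{(v_j,v_{j-1})\}\cup\{(v_{k-1},v_k):j<k\le s\}\big).$$

Every node can reach $v_j$ in $F_j$: move up to the branch, and then along it. The nodes reachable from $v_j$ in $F_j$ are exactly those of $U_j$. By Lemma B.2, $G(\pi,F_j)$ belongs to the family and has $X_1=P^\pi_j$.

### B.4 Descending the branch

Suppose that none of the games $G(\pi,F_j)$ has the property asserted in the theorem. Lemma A.1 then gives, for all $\pi$ and $j$:

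(∗) Every $\Gamma^\pi_{F_j}$-path from $x_0$ extends to one that ends in a $(\Gamma^\pi_{F_j},P^\pi_j)$-safe position.

Fix $\pi$. We construct a path through positions
$$x_0,\ y_s,\ x_s,\ y_{s-1},\ \dots,\ y_2,\ x_2,\ y_1,$$
where $y_j$ and, for $j\ge2$, $x_j$ have window $w_{v_j}$. We maintain the following property: the part up to $y_j$ is a $\Gamma^\pi_{F_k}$-path for every $k$ with $2\le k\le j$.

To reach $y_s$, apply Lemma B.3(b) to the upward arcs from $v^*$ to the root. They belong to every $F_k$, because $v^*\notin V_{v_{s-1}}$.

Given $y_j$ with $j\ge2$, use (∗) to reach a $(\Gamma^\pi_{F_j},P^\pi_j)$-safe position. By Lemma B.3(b) and S1, we can continue within $\Gamma^\pi_{F_j}$ to such a position $x_j$ with window $w_{v_j}$. By Lemma B.3(a), all arcs played between $y_j$ and $x_j$ have both ends in $U_j$. Next, go from $x_j$ to $y_{j-1}$ by Lemma B.3(b), using only the arc $(v_j,v_{j-1})$. This arc and the arcs within $U_j$ belong to $F_k$ for every $k<j$, so the property is maintained.

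Now let $r\ne v_{j-1}$ be a child of $v_j$. Since $E(v_j,r)\subseteq F_j$, S2 shows that $x_j$ is $(\Gamma^\pi_{E(v_j,r)},P^\pi_j)$-safe. As $v_{j-1}$ is not exceptional, $x_j$ is also $(\Gamma^\pi_{E_j},P^\pi_j)$-safe.

All arcs played after $x_j$ belong to $E_j$. By Lemma B.3(a) and S1, the final position $y_1=(w_{v_1},q_\pi)$ is therefore
$$(\Gamma^\pi_{E_j},P^\pi_j)\text{-safe for all }j=2,\dots,s.\tag{5}$$

### B.5 Separating the memory states

Since $|Q_1|<|\Pi|$, there are $\pi\ne\pi'$ with $q_\pi=q_{\pi'}$. Let $j\ge2$ be the first place where they differ. Put $v=v_j$ and
$$Z=P^\pi_{j-1}=P^\pi_j\cap P^{\pi'}_j.$$

Starting from $(w_{v_1},q_\pi)$, use Lemma B.3(b) to move up the branch to the window $w_v$. The required arcs lie in $E_j$.

In the next $j-1$ periods, let player 2 play the actions $c_{v,z}$, $z\in Z$, while player 3 plays $v^0$. These actions of player 2 are active under both $\pi$ and $\pi'$. They are available because $j-1\le T-1$, so that the two most recent profiles of $w_v$ remain within the horizon.

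The uniform belief on these $j-1$ actions is now supported by the last $T$ periods, and player 1's best replies to it are $A_1\setminus Z$. By R2 she can next play some $b\notin Z$, while the opponents play $(v^1,v^0)$.

This is both a $\Gamma^\pi_{E_j}$-path and a $\Gamma^{\pi'}_{E_j}$-path. By (5), $b\in P^\pi_j\cap P^{\pi'}_j=Z$, a contradiction. □

## Appendix C. Proofs of Theorem 4.3 and Propositions 5.1 and 5.2

**Proof of Theorem 4.3.** Player $i$ keeps a list of $s_i$ distinct actions, headed by her latest action. Given the head, which she reads from the window, there are $L(|A_i|,s_i)$ lists. Her memory state encodes one of them, through a fixed bijection for each head.

For each distinct set $BR_i(\alpha)$ with $\alpha\in B_i(w)$, she fixes one belief producing it, and she draws one of these beliefs uniformly. She plays the first best reply on her list. If the list contains none, she plays a uniformly random best reply. She then puts the chosen action at the front, dropping the last entry if the action was new. This is the familiar least-recently-used policy for a cache. The resulting *list scheme* is uncoupled and satisfies R1 and R2.

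Say that a complete history *represents* a state if the two have the same last $T$ profiles and each player's list is the beginning of her recency order. Playing a profile preserves representation. Every state reached after at least $T$ periods is represented: take a complete history whose recency orders begin with the initial lists, and extend it by the profiles played.

At a represented state, every recency move has positive probability. Indeed, the most recently used best reply is the first best reply on the list, unless the list contains none, in which case every best reply is possible.

By Theorem 2.1, from any state the process can thus reach a represented state in which $X=\times_ip_i(w,T)$ is a minimal prep set. Since $|X_i|\le s_i$, this state satisfies, for all $i$,
$$p_i(w,T)\subseteq X_i\quad\text{and the first }|X_i|\text{ entries of }i\text{'s list form }X_i.\tag{6}$$
Under (6), each belief has a best reply in $X_i$, so the first best reply on the list lies in $X_i$. Hence (6) persists forever. Every recurrent class contains such a state, and its play therefore lies in a minimal prep set. □

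**Proof of Proposition 5.1.** Modify the list scheme so that a player also reads the second entry of her list from the window. It is her most recent action different from her latest one, or a fixed other action if the window shows none. The remaining entries take $(|A_i|-2)!/(|A_i|-s_i)!$ memory states.

After each period she updates the list as before. If its first two entries agree with those read from the new window, she stores the rest. Otherwise she stores an arbitrary state. Agreement holds whenever both the old and the new window show at least two of her actions.

Consider a recurrent class. Each of its states has a predecessor in the class, so its windows consist of play generated by the rules. If all of them show at least two actions of each player, play in the class evolves exactly as under the list scheme, and Theorem 4.3 applies.

Otherwise some player, say player 1, uses a single action $a$ in consecutive periods $1,\dots,2T+1$. In period $T+1$, player 2 chooses some $y\in BR_2(a)$. He repeats it through period $2T+1$, since it heads his list. In period $2T+1$, player 1's horizon shows only $y$, so $a\in BR_1(y)$. Thus $\{(a,y)\}$ is a minimal prep set, and both players repeat their actions forever. □

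**Proof of Proposition 5.2.** Choose a maximal collection $\mathscr X$ of pairwise disjoint minimal prep sets. Call a window *settled* if its last $T$ profiles lie in one $X\in\mathscr X$, which is then unique. At such a window, player $i$ randomizes uniformly over the actions in $X_i$ that are best replies to beliefs in $B_i(w)$. At other windows, she randomizes uniformly over all best replies to such beliefs. These rules satisfy R1 and R2, and from a settled window play stays in $X$.

It remains to show that a settled window can always be reached. Any window extends to a complete history by adding older profiles. Until a settled window occurs, every recency move is possible. By Theorem 2.1, we reach either a settled window or one in which $X'=\times_ip_i(w,T)$ is a minimal prep set.

By maximality, $X'$ shares a profile $a$ with some $X\in\mathscr X$. Each $a_i$ is a best reply to a belief over $X'$, since otherwise deleting it would leave a smaller prep set. So, unless a settled window occurs first, $a$ can be played, followed by $T-1$ profiles in $X$, each consisting of best replies to its predecessor. The resulting window is settled. □
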